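\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{test}{Test Procedure}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\FWER}{\mathrm{FWER}}
\newcommand{\Var}{\operatorname{Var}}

\title{\textbf{Asymptotically Exact Multiple Testing of Sparse Normal Means when Arbitrary Unknown Factors Explain Less than Half of the Variance}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
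We study one-sided testing of $n$ normal means from a single vector of standardized statistics. The noise is the sum of a weakly dependent Gaussian part and a latent Gaussian part whose covariance is unknown, unstructured and of any rank. We assume that the latent part explains at most a given fraction $\rho<1/2$ of each variance. We construct a single-step procedure whose family-wise error rate (FWER) is at most $\alpha+O(n^{-\kappa})$ for every mean vector, where $\kappa>0$ is a small constant. If at most $n^{\kappa}$ means are nonzero, the FWER equals $\alpha+O(n^{-\kappa})$ and the number of false rejections is asymptotically Poisson, uniformly over the covariance class. A variant retains these two conclusions when location and scale are unknown. The fraction $1/2$ is sharp. For $\rho>1/2$, if $n^{o(1)}$ nonzero means of either sign are allowed, no data-driven common cutoff is uniformly asymptotically exact while keeping the number of false rejections bounded in probability.
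\end{abstract}

\section{Introduction}

Large collections of test statistics are usually correlated through causes that the analyst does not observe, such as shared controls and batch effects. Bonferroni's correction remains valid in their presence, but it can be very conservative. For equicorrelated normal statistics, \citet{DasBhandari} bounded its limiting FWER, and \citet{DeyBhandari} showed that the limit is zero. One would prefer an \emph{asymptotically exact} procedure, whose FWER tends to the nominal level $\alpha$ as the number of hypotheses grows.

\citet{DattaDey} gave such a procedure for the equicorrelated model. It needs only the observed vector of statistics, because the single correlation parameter can be estimated from that vector. They also treated finitely many known blocks, and left more general correlation structures as an open problem. Later work considers weak dependence \citep{DattaDeyWeak}, exchangeable statistics \citep{HiltunenRho}, and upper bounds on the FWER that hold for every correlation matrix \citep{JinKeWang}. The standard methods that adjust to general dependence need more information. Max-$T$ resampling uses replicated data \citep{WestfallYoung,MMB}, and principal factor approximation uses the covariance matrix \citep{FanHanGu}.

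Can exactness be achieved from one vector when the correlation has no parametric form? The correlation matrix then has about $n^2/2$ unknown entries, and there are only $n$ observations. We show that the answer is yes for sparse means, provided that the strongly dependent part of the noise explains at most a fraction $\rho<1/2$ of each variance. This covers, for example, every correlation matrix whose smallest eigenvalue is at least $1-\rho$. Our procedure does not estimate the matrix. With high probability it nevertheless rejects the same hypotheses as an oracle that observes the latent part and calibrates a common cutoff conditionally on it. To our knowledge, this is the first exactness result from a single vector for a nonparametric class with non-vanishing correlations. We also show that $1/2$ cannot be increased if the number of false rejections is to stay bounded in probability.

The method predicts the conditional mean number of null exceedances of a high threshold from the exceedance counts at lower thresholds. The closest earlier idea is due to \citet{Efron}, who used central histogram counts to correct tail counts through a one-parameter approximation. \citet{AzrielSchwartzman} described the empirical distribution of correlated normal variables as a random normal mixture. Exact FWER control requires the tail of this mixture to vanishing \emph{relative} error at probabilities of order $1/n$. We reach that accuracy with signed weights, in the spirit of \citet{GoodToulmin}, obtained from unbiased estimation of an approximating polynomial, as in \citet{CaiLow}. What makes this work is a constraint on arbitrary Gaussian dependence: an extreme null statistic cannot owe much more of its size to the latent part than that part's share of the variance (Lemma~\ref{lem:share}).

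Section~\ref{sec:prelim} sets up the model, and Section~\ref{sec:proc} contains the procedures and the main theorems. Power is examined in Section~\ref{sec:power}. Section~\ref{sec:block} uses block structures to show that $1/2$ is sharp, and Section~\ref{sec:k} covers the $k$-FWER. Section~\ref{sec:disc} discusses limitations. All proofs are in the appendix.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. Also, $\cI=\{1,\dots,n\}$, $\|\mu\|_0$ is the number of nonzero entries of $\mu$, and $\|\cdot\|$ is the operator norm.

\section{Preliminaries}\label{sec:prelim}

We observe one vector $X\sim N(\mu,\Sigma)$, where $\Sigma$ is a correlation matrix, and test
\[
H_{0i}:\mu_i\le 0\quad\text{vs}\quad H_{1i}:\mu_i>0,\qquad i\in\cI .
\]
Let $\cI_0$ index the true nulls. A \emph{cutoff procedure} rejects $H_{0i}$ when $X_i>\hat c$, where $\hat c$ may depend on the data. If $V$ is its number of false rejections, then $\FWER=\PP(V\ge1)$ and $k\text{-}\FWER=\PP(V\ge k)$. \citet{DattaDey} proved the following.

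\begin{theorem}[Datta and Dey]\label{thm:DD}
Suppose that all correlations equal $\rho_0\in(0,1)$, that all $\mu_i\ge0$, and that $|\cI_0|/n$ has a positive limit. For the cutoff
\begin{equation}\label{eq:DD}
\sqrt{1-\rho_0}\,\Phi^{-1}(1-1/n)-\sqrt{\rho_0}\,\Phi^{-1}(\alpha),
\end{equation}
the $k$-FWER tends to $\alpha$ for every fixed $k\ge1$.
\end{theorem}

They also showed that the FWER still tends to $\alpha$ with an estimated $\rho_0$, provided that $\|\mu\|_0\max_i\mu_i^2=o(n/\log n)$. Since the limit in Theorem~\ref{thm:DD} does not depend on $k$, one false rejection is accompanied by unboundedly many. If this behavior is allowed, exactness alone is a weak requirement: rejecting everything with probability $\alpha$ is exact under any dependence. We therefore seek exact procedures for which $V$ is bounded in probability, as it is under independence.

Our model is
\begin{equation}\label{eq:model}
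X_i=\mu_i+U_i+\sigma_iZ_i,\qquad U\sim N(0,\Gamma),\quad Z\sim N(0,\Psi),\quad \sigma_i^2=1-\Gamma_{ii},
\end{equation}
where $U$ and $Z$ are independent and $\Psi$ is a correlation matrix. The class $\cM_n(\rho,r,L)$ consists of the pairs $(\Gamma,\Psi)$ with
\[
\max_i\Gamma_{ii}\le\rho,\qquad \max_{i\ne j}|\Psi_{ij}|\le r,\qquad \|\Psi\|\le L .
\]
Nothing is assumed about the rank, signs or pattern of $\Gamma$. Here are three examples.
\begin{enumerate}
\item Every $\Sigma$ with $\lambda_{\min}(\Sigma)\ge1-\rho$ is covered. Take $\Gamma=\Sigma-(1-\rho)I$ and $\Psi=I$.
\item In particular, every block-equicorrelated matrix with block correlations in $[0,\rho]$ is covered. The number, sizes and membership of the blocks are unrestricted and unknown.
\item A stationary sequence is covered, for some fixed $r<1$ and $L$, if the absolutely continuous part of its spectral measure has mass greater than $1-\rho$. Truncate the spectral density at a high level to obtain the spectrum of $(\sigma_iZ_i)$, and assign the rest to $U$. No rate of decay of the correlations is needed.
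\end{enumerate}

Write $\PP_U$ and $\EE_U$ for probability and expectation given $U$, and put
\[
p_i(t)=\PP_U(X_i>t),\qquad \Lambda_0(t)=\sum_{i\in\cI_0}p_i(t).
\]
For $0<x<|\cI_0|$, let $c(x)$ be the unique solution of $\Lambda_0(c(x))=x$. Given $\tau>0$, the \emph{oracle} uses the cutoff $c^*=c(\tau)$. For FWER control at level $\alpha$, we take $\tau=-\log(1-\alpha)$.

\section{Proposed Procedure}\label{sec:proc}

\subsection{An extrapolated exceedance count}

Fix $\rho\in(0,1/2)$ and set
\[
\sigma=\sqrt{1-\rho},\quad \eps=\frac{1-2\rho}{20},\quad \ell=\log n,\quad b=\sqrt{2\ell},\quad h_0=\frac{\sigma}{b},\quad t_0=(1-\eps)\sigma b .
\]
Thus $\sigma^2=\frac12+10\eps$. Let $N(t)=\#\{i:X_i>t\}$.

The construction is guided by the following picture. As the threshold is lowered from $c^*$ in steps of $h_0$, the mean count $\Lambda_0(c^*-jh_0)$ behaves like an unknown mixture of sequences $e^{\beta j}$, with $\beta$ essentially between $1-\rho$ and $1$. The noise in the observed count grows at most like $e^{j/2}$. When $1-\rho>1/2$, a polynomial filter can pass all the former rates and suppress the latter.

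Define a disc and a real interval,
\[
\mathcal D=\{z\in\mathbb C:|z|\le e^{1/2+4\eps}\},\qquad J=[e^{1/2+5\eps},e^3].
\]
They are disjoint, and their union has connected complement. By Runge's theorem there is a polynomial $Q$ with $|Q|\le1/20$ on $\mathcal D$ and $|Q-1|\le1/20$ on $J$. Averaging $Q(z)$ with $\overline{Q(\bar z)}$ makes its coefficients real. We fix one such $Q$ for each $\rho$.

Let $\kappa_0=\eps^4/512$, and let $m$ be the largest integer for which $D:=(4m+2)\deg Q\le\kappa_0\ell$. We take $n$ large enough that $m\ge1$. Define
\[
A_m(x)=\sum_{j=m+1}^{2m+1}\binom{2m+1}{j}x^j(1-x)^{2m+1-j},\qquad
P(z)=A_m(Q(z))^2=\sum_{j=0}^D\pi_jz^j ,
\]
and put $\eta=4^{-m}$ and $w_j=\pi_je^{j^2/\ell}$. For a step $h>0$, let
\begin{align}
\hat\Lambda_h(t)&=\sum_{j=0}^Dw_jN(t-jh)+\eta^{-1/2}\sum_{j=0}^D|w_j|\sqrt{1+N(t-jh)},\label{eq:est}\\
\hat c(h)&=\sup\{t:\hat\Lambda_h(t)>\tau\}.\notag
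\end{align}
If the last set is empty, we put $\hat c(h)=+\infty$. The first sum in \eqref{eq:est} is the extrapolation. The second is a safety margin, which is negligible near the cutoff for sparse means and protects the level for the others.

\subsection{Known location and scale}

\begin{test}\label{test1}
Reject those $H_{0i}$ for which $X_i>\max\{t_0,\hat c(h_0)\}$.
\end{test}

The procedure uses only $X$, $\tau$ and the bound $\rho$. Our main result is the following, in which $0^0=1$.

\begin{theorem}\label{thm:main}
Fix $\rho\in(0,1/2)$, $r\in[0,1)$ and $\tau>0$. There are constants $\kappa=\kappa(\rho,r)>0$ and $C=C(\rho,r,\tau)$ such that Test Procedure~\ref{test1} has the following properties for all $n\ge C$ and all $(\Gamma,\Psi)\in\cM_n(\rho,r,n^\kappa)$.
\begin{enumerate}
\item[(a)] For every $\mu\in\mathbb R^n$, $\FWER\le1-e^{-\tau}+Cn^{-\kappa}$.
\item[(b)] If $\|\mu\|_0\le n^\kappa$, then with probability at least $1-Cn^{-\kappa}$ the procedure rejects exactly the same hypotheses as the oracle. Moreover,
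\begin{equation}\label{eq:pgf}
\EE\sup_{0\le x\le1}\bigl|\EE_U[x^V]-e^{-\tau(1-x)}\bigr|\le Cn^{-\kappa}.
\end{equation}
In particular, $|\FWER-\alpha|\le Cn^{-\kappa}$ when $\tau=-\log(1-\alpha)$.
\end{enumerate}
\end{theorem}

By \eqref{eq:pgf}, $V$ is asymptotically Poisson with mean $\tau$. The case $x=0$ shows that the level is attained even conditionally on the unobserved vector $U$.

\subsection{Unknown location and scale}

The step can be learned from a spacing of intermediate order statistics, a device familiar from extreme value theory \citep{Pickands}. Let $X_{[j]}$ be the $j$th largest observation, and put
\[
q=\lceil n^{\eps/2}\rceil,\qquad \hat h=X_{[q]}-X_{[\lceil eq\rceil]} .
\]

\begin{test}\label{test2}
Reject those $H_{0i}$ for which $X_i>\hat c(\hat h)$.
\end{test}

\begin{theorem}\label{thm:scale}
Part (b) of Theorem~\ref{thm:main} holds for Test Procedure~\ref{test2} under the same assumptions, including $\|\mu\|_0\le n^\kappa$. It continues to hold if the procedure is applied to $(\theta+aX_i)_{i\in\cI}$, for any unknown and possibly random $\theta\in\mathbb R$ and $a>0$.
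\end{theorem}

A factor that shifts all statistics equally is absorbed by $\theta$. Hence, for sparse means, Test Procedure~\ref{test2} is asymptotically exact for every matrix $\rho_0\mathbf 1\mathbf 1^\top+(1-\rho_0)\Sigma$, with $\rho_0\in[0,1)$ unknown and $\Sigma$ in our class. This includes the entire equicorrelated family. The theorem also covers $t$-statistics with a pooled variance estimate.

\section{Power Analysis}\label{sec:power}

Let $M_0=\max_{i\in\cI_0}X_i$, and let $c_{\max}$ be its $(1-\alpha)$-quantile. This max-$T$ cutoff is the smallest nonrandom cutoff of level $\alpha$, and it depends on $\Sigma$. Our cutoffs track $M_0$ itself.

\begin{theorem}\label{thm:power}
Take $\tau=-\log(1-\alpha)$. Along any sequence of models satisfying the assumptions of Theorem~\ref{thm:main}(b), the cutoff $\hat c$ of either procedure satisfies
\[
\hat c=M_0+O_{\PP}\bigl((\log n)^{-1/2}\bigr).
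\]
Consequently $\hat c-c_{\max}=O_{\PP}(1)$, and $\liminf_n\PP(\hat c\le c_{\max}+d)\ge1-\alpha$ for every $d>0$.
\end{theorem}

Thus a signal with $\mu_i-c_{\max}\to\infty$ is detected with probability tending to one, although $\Sigma$ is unknown. Under equicorrelation we can make an explicit comparison.

\begin{corollary}\label{cor:power}
Let all correlations equal $\rho_0\in(0,1)$, let $\alpha<1/2$ and $\|\mu\|_0\le n^\kappa$, and suppose that $\mu_1=\sqrt{1-\rho_0}\,\Phi^{-1}(1-1/n)+x$ with $x$ fixed. The probability of rejecting $H_{01}$ tends to $\Phi(x/\sqrt{1-\rho_0})$ for Test Procedure~\ref{test2}, and to $\Phi(x+\sqrt{\rho_0}\,\Phi^{-1}(\alpha))$ for the cutoff \eqref{eq:DD}. The first limit is strictly larger whenever the second exceeds $\alpha$.
\end{corollary}

\section{Block Structures and the Barrier at One Half}\label{sec:block}

Theorem~\ref{thm:main} handles any number of unknown blocks with correlations at most $\rho<1/2$. For $\rho>1/2$, two unknown blocks already make its conclusion unattainable. Let $\mathcal B_n(\rho)$ be the set of matrices that, after a permutation of coordinates, are block diagonal with one $\rho$-equicorrelated block and one identity block. Either block may be empty.

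\begin{theorem}\label{thm:lower}
Let $\rho\in(1/2,1)$ and $\alpha\in(0,1)$. There is a sequence $s_n=n^{o(1)}$ with the following property. Suppose that a sequence of cutoff procedures, possibly randomized, has $\FWER\to\alpha$ uniformly over $\Sigma\in\mathcal B_n(\rho)$ and over $\mu\in\mathbb R^n$ with $\|\mu\|_0\le s_n$. Then there are means $\mu^{(n)}$ with $\|\mu^{(n)}\|_0\le s_n$ for which, under equicorrelation $\rho$,
\[
\PP(V\ge k)\longrightarrow\alpha\qquad\text{for every fixed }k\ge1 .
\]
\end{theorem}

So the behavior seen in Theorem~\ref{thm:DD} cannot be avoided by a procedure that is exact on this class. Every matrix in $\mathcal B_n(\rho)$ has smallest eigenvalue at least $1-\rho$. Theorems~\ref{thm:main} and~\ref{thm:lower} therefore give the following dichotomy.

\begin{corollary}
Let $\rho\in(0,1)$ with $\rho\ne1/2$, and let $\alpha\in(0,1)$. The following are equivalent.
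\begin{enumerate}
\item[(i)] $\rho<1/2$.
\item[(ii)] For every $s_n=n^{o(1)}$ there are cutoff procedures for which $\FWER\to\alpha$ and $V$ is bounded in probability, both uniformly over $\lambda_{\min}(\Sigma)\ge1-\rho$ and over $\mu\in\mathbb R^n$ with $\|\mu\|_0\le s_n$.
\end{enumerate}
\end{corollary}

\section{Extension to $k$-FWER}\label{sec:k}

Because the limit law of $V$ is Poisson, other error rates require only a different value of $\tau$.

\begin{theorem}\label{thm:k}
Fix $k\ge1$, and choose $\tau$ so that $\PP(\mathrm{Poisson}(\tau)\ge k)=\alpha$. Let $\rho$, $r$ and $\kappa$ be as in Theorem~\ref{thm:main}. Uniformly over $\cM_n(\rho,r,n^\kappa)$, Test Procedure~\ref{test1} has $k\text{-}\FWER\le\alpha+o(1)$ for all $\mu$, and both procedures have $k\text{-}\FWER=\alpha+o(1)$ for $\|\mu\|_0\le n^\kappa$.
\end{theorem}

\section{Discussion}\label{sec:disc}

For sparse means, exact calibration needs neither the correlation matrix nor a parametric model for it. It is enough that the strongly dependent part of the noise explains a fraction of each variance bounded below one half.

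These results concern what is possible as $n\to\infty$. The exponent $\kappa$ supplied by the proof is very small, and we make no claim for these particular weights at practical sample sizes. In the equicorrelated model, the plug-in procedure of \citet{DattaDey} tolerates many more bounded signals than we do. It would be useful to find the best sparsity exponent and good finite-sample weights.

Three further questions remain open. We have not treated $\rho=1/2$. Theorem~\ref{thm:lower} uses means of both signs, and we do not know whether it holds when all means are nonnegative. Finally, we do not know whether the decomposition \eqref{eq:model} can be replaced by a bound on the pairwise correlations alone.

\section*{Appendix}

In Parts A--F we have $\rho<1/2$. Fix $T\ge\max\{\tau+1,2/\tau\}$, with equality except in Part F. Constants $C$ depend only on $\rho,r,\tau,T$, and $n$ exceeds such a constant. We assume $\cI_0\neq\emptyset$, since otherwise $V=0$. Put
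\[
\Lambda_1(t)=\sum_{i\notin\cI_0}p_i(t),\qquad \Lambda=\Lambda_0+\Lambda_1,\qquad V(t)=\#\{i\in\cI_0:X_i>t\}.
\]
We repeatedly use
\begin{equation}\label{eq:const}
(1-\eps)t_0h_0=(1-\eps)^2\sigma^2\ge\tfrac12+8\eps
\end{equation}
and the following consequence of $\phi(z-d)=\phi(z)e^{dz-d^2/2}$:
\begin{equation}\label{eq:tilt}
p_i(t-y)=\EE_U\Bigl[\II\{X_i>t\}\exp\Bigl(\frac{yZ_i}{\sigma_i}-\frac{y^2}{2\sigma_i^2}\Bigr)\Bigr],\qquad t,y\in\mathbb R .
\end{equation}
We also use three published results.

\begin{itemize}
\item \emph{Concentration} \citep[Theorem 5.8]{BLM}. Let $M$ be the maximum of finitely many jointly Gaussian variables with variances at most $v$. Then $\Var M\le v$, and for $x\ge0$ each of $\PP(M-\EE M\ge x)$ and $\PP(M-\EE M\le-x)$ is at most $e^{-x^2/(2v)}$.

\item \emph{Monotonicity of rectangle probabilities} \citep{Sidak,Jogdeo}. Let $\xi,\xi'$ be centered Gaussian vectors with unit variances. Suppose that $\EE\xi_i\xi_j=\lambda_i\lambda_j\EE\xi'_i\xi'_j$ for $i\ne j$, where $\lambda_i\in[0,1]$. Then $\PP(|\xi_i|\le a_i\ \forall i)\le\PP(|\xi_i'|\le a_i\ \forall i)$ for all $a_i>0$.

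\item \emph{Normal comparison} \citep[Theorem 4.2.1]{LLR}. If $Z\sim N(0,\Psi)$ has unit variances and $\max_{i\ne j}|\Psi_{ij}|\le r<1$, then
\[
\Bigl|\PP(Z_i\le z_i\ \forall i)-\prod_i\Phi(z_i)\Bigr|\le\frac{1}{2\pi\sqrt{1-r^2}}\sum_{i<j}|\Psi_{ij}|\exp\Bigl(-\frac{z_i^2+z_j^2}{2(1+|\Psi_{ij}|)}\Bigr).
\]
\end{itemize}

\subsection*{A. The composition of an extreme null statistic}

\begin{lemma}\label{lem:share}
Let $\xi_i=U_i+\sigma_iZ_i$ be as in \eqref{eq:model}, with $\Psi=I$ and $\Gamma_{ii}\le1/2$. Let $0<\eps<1$ and $a_i\ge a\ge8/\eps^2$. Then at least one of the events
\[
F=\{\xi_i\le a_i\text{ for all }i\},\qquad B=\{\xi_i>a_i\text{ and }Z_i\le(1-\eps)\sigma_ia\text{ for some }i\}
\]
has probability at most $\exp(-\eps^4a^2/128)$.
\end{lemma}

\begin{proof}
Write $\sigma_i=\sin\theta_i$ with $\theta_i\in[\pi/4,\pi/2]$, and $U_i=Y_i\cos\theta_i$ with $Y_i$ standard normal. If $\Gamma_{ii}=0$, take $Y_i$ independent of everything else. Let $\omega=\arctan\eps<\pi/4$, and define
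\[
\xi_i'=Y_i\cos(\theta_i-\omega)+Z_i\sin(\theta_i-\omega),\qquad M=\max_i\frac{\xi_i}{a_i},\qquad M'=\max_i\frac{\xi_i'}{a_i}.
\]
Suppose that $B$ occurs at the index $i$. Then $\xi_i-Z_i/\sigma_i\ge\eps\xi_i>0$, which forces $\theta_i<\pi/2$. Since $\tan\theta_i\ge1$,
\[
\xi_i'=\xi_i\cos\omega+\Bigl(\xi_i-\frac{Z_i}{\sigma_i}\Bigr)\tan\theta_i\sin\omega\ge(\cos\omega+\eps\sin\omega)\xi_i=\sqrt{1+\eps^2}\,\xi_i .
\]
Hence $B\subseteq\{M'>1+3\eps^2/8\}$.

Apply the monotonicity theorem with $\lambda_i=\cos\theta_i/\cos(\theta_i-\omega)$. Writing $\tilde M=\max_i(-\xi_i/a_i)$, which has the same law as $M$, we obtain
\[
\EE M'\le\EE\max_i\frac{|\xi_i'|}{a_i}\le\EE\max\{M,\tilde M\}=\EE M+\tfrac12\EE|M-\tilde M|\le\EE M+\frac1a\le \EE M+\frac{\eps^2}8 .
\]
If $\EE M\ge1+\eps^2/8$, concentration gives the required bound for $\PP(F)=\PP(M\le1)$. Otherwise $\EE M'\le1+\eps^2/4$, and concentration gives it for $\PP(B)$.
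\end{proof}

The conditional mean number of null exceedances with a small value of $Z_i$ is
\[
\Delta(t)=\sum_{i\in\cI_0}\PP_U\bigl(X_i>t,\ Z_i\le(1-\eps)\sigma_it_0\bigr).
\]
Call $t$ \emph{high} if $t\ge t_0$ and $\Lambda_0(t)\le T$. This property depends on $U$.

\begin{lemma}\label{lem:E1}
For every $\mu$ there is a $U$-measurable event $\cE_1$, with $\PP(\cE_1^c)\le Cn^{-2\kappa_0}$, on which every high $t$ satisfies
\begin{equation}\label{eq:bad}
\Delta(t)\le n^{-2\kappa_0},\qquad \max_{i\in\cI_0}p_i(t)\le2n^{-2\kappa_0}.
\end{equation}
On $\cE_1$, every high $t$ with $\Lambda_0(t)\ge1/T$ also satisfies
\begin{equation}\label{eq:slope}
-\Lambda_0'(t)/\Lambda_0(t)\ge(\tfrac12+7\eps)/h_0 .
\end{equation}
\end{lemma}

\begin{proof}
The functions $p_i$ and $\Delta$ do not depend on $\Psi$, so we may assume $\Psi=I$. For $t\ge t_0$, apply Lemma~\ref{lem:share} to the null coordinates with $a_i=t-\mu_i$ and $a=t_0$. Call the resulting events $F_t$ and $B_t$. By \eqref{eq:const}, $t_0^2\ge\ell$, so
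\[
\min\{\PP(F_t),\PP(B_t)\}\le n^{-4\kappa_0}.
\]
Both probabilities are continuous in $t$. Let $t_*$ be the least $t\ge t_0$ with $\PP(B_t)\le n^{-4\kappa_0}$. Then either $t_*=t_0$ or $\PP(F_{t_*})\le n^{-4\kappa_0}$.

Since $\PP_U(B_{t_*})\ge1-e^{-\Delta(t_*)}$, the event $\cE=\{\Delta(t_*)\le n^{-2\kappa_0}\}$ has probability at least $1-2n^{-2\kappa_0}$. By \eqref{eq:const}, $(1-\eps)\sigma_it_0\ge b/2$, so $p_i(t)\le\Delta(t)+n^{-1/4}$ for $i\in\cI_0$. As $\Delta$ is nonincreasing, \eqref{eq:bad} holds on $\cE$ for all $t\ge t_*$.

If $t_*=t_0$, take $\cE_1=\cE$. Otherwise take $\cE_1=\cE\cap\{\Lambda_0(t_*)>T\}$, on which every high $t$ exceeds $t_*$. On $\cE$ we have $p_i(t_*)\le1/2$ for all nulls, so $\PP_U(F_{t_*})\ge e^{-2\Lambda_0(t_*)}$. Therefore $\PP(\cE\setminus\cE_1)\le e^{2T}n^{-4\kappa_0}$.

Finally, let $t$ be high and work on $\cE_1$. For a null $i$, $X_i>t$ implies $Z_i>0$, because $p_i(t)\le1/2$. Differentiating \eqref{eq:tilt} at $y=0$ gives
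\[
-\Lambda_0'(t)=\sum_{i\in\cI_0}\EE_U[\II\{X_i>t\}Z_i/\sigma_i]\ge(1-\eps)t_0\{\Lambda_0(t)-\Delta(t)\}.
\]
Now \eqref{eq:slope} follows from \eqref{eq:const} and \eqref{eq:bad}.
\end{proof}

\subsection*{B. The bias of the extrapolation}

For complex $|x|\le1/20$ we have $|A_m(x)|\le4^m20^{-m-1}(21/20)^m\le\eta/20$. Also $1-A_m(x)=A_m(1-x)$. Hence
\begin{equation}\label{eq:P}
P\ge0\text{ on }\mathbb R,\qquad |P|\le\eta\text{ on }\mathcal D,\qquad |P-1|\le\eta\text{ on }J .
\end{equation}
Cauchy's estimate gives $|\pi_j|\le\eta e^{-(1/2+4\eps)j}$. Thus $\sum_j|\pi_j|\le1$, and since $D/\ell\le\eps$,
\begin{equation}\label{eq:w}
|w_j|\le\eta e^{-(1/2+3\eps)j}.
\end{equation}
The choice of $m$ gives $n^{-\kappa_0}\le\eta\le8n^{-\kappa_1}$, where $\kappa_1=\kappa_0/(4\deg Q)$. Let $\mathcal H=[(1-2\eps)h_0,2h_0]$.

\begin{lemma}\label{lem:bias}
For all $h\in\mathcal H$ and all $t$, we have $\sum_jw_j\Lambda_1(t-jh)\ge0$. On $\cE_1$, for all $h\in\mathcal H$ and all high $t$,
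\[
\Bigl|\sum_jw_j\Lambda_0(t-jh)-\Lambda_0(t)\Bigr|\le C\eta .
\]
\end{lemma}

\begin{proof}
Since $h\le2h_0$, the number $\nu_i^2=2/\ell-h^2/\sigma_i^2$ is nonnegative. Let $G$ be an independent standard normal variable, and put $S_i=hZ_i/\sigma_i+\nu_iG$. Then $S_i\sim N(0,2/\ell)$, independently of $U$. By \eqref{eq:tilt}, $e^{j^2/\ell}p_i(t-jh)=\EE_U[\II\{X_i>t\}e^{jS_i}]$. Therefore
\[
\sum_jw_jp_i(t-jh)=\EE_U\bigl[\II\{X_i>t\}P(e^{S_i})\bigr].
\]
The first claim follows because $P\ge0$. For the second, we bound $\sum_{i\in\cI_0}\EE_U[\II\{X_i>t\}|P(e^{S_i})-1|]$ in three parts.

\smallskip\noindent\textbf{Case 1: $e^{S_i}\in J$.} By \eqref{eq:P}, the contribution is at most $T\eta$.

\smallskip\noindent\textbf{Case 2: $S_i<1/2+5\eps$.} Here $|P(e^{S_i})-1|\le e^D\le n^{\kappa_0}$. Moreover, either $Z_i\le(1-\eps)\sigma_it_0$ or $\nu_iG\le-\eps$, since otherwise
\[
S_i>(1-2\eps)(1-\eps)^2\sigma^2-\eps\ge\sigma^2-5\eps=\tfrac12+5\eps .
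\]
The event $\{\nu_iG\le-\eps\}$ is independent of $(U,Z)$ and has probability at most $n^{-\eps^2/4}$. By \eqref{eq:bad}, the contribution is at most $n^{\kappa_0}(n^{-2\kappa_0}+Tn^{-\eps^2/4})\le C\eta$.

\smallskip\noindent\textbf{Case 3: $S_i>3$.} Here $|P(e^{S_i})-1|\le e^{DS_i}$. By the Cauchy--Schwarz inequality, the contribution is at most $n\,e^{2D^2/\ell}n^{-9/8}\le n^{2\kappa_0^2-1/8}\le\eta$.
\end{proof}

\subsection*{C. Fluctuations of the counts}

\begin{lemma}\label{lem:E2}
Let $\|\Psi\|\le L$. There is an event $\cE_2$, with $\PP(\cE_2^c)\le CL\ell^3\eta^{1/2}$, on which for all $t\in\mathbb R$,
\begin{equation}\label{eq:noise}
|N(t)-\Lambda(t)|\le\eta^{-1/2}\sqrt{1+N(t)},\qquad 1+N(t)\le\eta^{-1/4}\{1+\Lambda(t)\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\circ$ denote the entrywise product. By Schur's product theorem, $LI-\Psi^{\circ j}=(LI-\Psi)\circ\Psi^{\circ(j-1)}$ is positive semidefinite for $j\ge1$. Expansion in Hermite polynomials therefore gives
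\[
\Var\sum_if_i(Z_i)\le L\sum_i\Var f_i(Z_i)
\]
for square-integrable $f_i$. In particular, given $U$, the variance of the number of observations in an interval is at most $L$ times its mean.

Condition on $U$. For $0\le j\le n$, define $v_j\in[-\infty,\infty]$ by $\Lambda(v_j)=j$, and let $R_j=N(v_j)-j$. Set $R_j=0$ for $j>n$. Then $R_0=0$ and $\EE_U(R_j-R_{j'})^2\le L|j-j'|$. For $j\le2^d$, $R_j$ is a sum of at most $d+1$ increments over dyadic subintervals of $(0,2^d]$. Applying Cauchy--Schwarz and then summing over all these subintervals, we get
\[
\EE_U\max_{j\le2^d}R_j^2\le(d+1)^2L2^d .
\]
Summing over $d\le\lceil\log_2n\rceil$ gives $\EE_U\max_{j\ge1}R_j^2/j\le CL\ell^3$. If $j\le\Lambda(t)\le j+1$, monotonicity gives $|N(t)-\Lambda(t)|\le1+\max\{|R_j|,|R_{j+1}|\}$. Hence
\[
\EE_U\sup_t\frac{\{N(t)-\Lambda(t)\}^2}{1+\Lambda(t)}\le CL\ell^3 .
\]
Let $\cE_2$ be the event that this supremum is at most $K^2$, where $K=\eta^{-1/4}/2\ge1$. Markov's inequality gives the probability bound. On $\cE_2$ we have $1+N\le(1+K)(1+\Lambda)$ and $\sqrt{1+\Lambda}\le\sqrt{1+N}+K$. The latter yields $|N-\Lambda|\le K(1+K)\sqrt{1+N}$, and \eqref{eq:noise} follows.
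\end{proof}

\begin{lemma}\label{lem:poisson}
Let $(\Gamma,\Psi)\in\cM_n(\rho,r,L)$ and $\kappa_2=\frac{2\kappa_0(1-r)}{3(1+r)}$. On $\cE_1$, for every high $t$ and every $x\in[0,1]$,
\[
\bigl|\EE_U[x^{V(t)}]-e^{-(1-x)\Lambda_0(t)}\bigr|\le CL\ell n^{-\kappa_2}.
\]
\end{lemma}

\begin{proof}
Write $p_i=p_i(t)=\bar\Phi(z_i)$. We first show that for every $\mathcal J\subseteq\cI_0$,
\begin{equation}\label{eq:void}
\Bigl|\PP_U(X_i\le t\ \forall i\in\mathcal J)-\prod_{i\in\mathcal J}(1-p_i)\Bigr|\le CL\ell n^{-\kappa_2}.
\end{equation}
Deleting the indices with $z_i>2\sqrt\ell$ changes each term by at most $1/n$. The remaining indices have $0\le z_i\le2\sqrt\ell$, so $e^{-z_i^2/2}\le C\sqrt\ell\,p_i$. Apply normal comparison, and put $d=n^{-\kappa_2}\le1/\ell$.

The pairs with $|\Psi_{ij}|\le d$ contribute at most $Cd\ell\sum_{i,j}p_ip_j\le Cd\ell$. Each index belongs to at most $L/d^2$ other pairs, because $\sum_j\Psi_{ij}^2=(\Psi^2)_{ii}\le L$. Each such pair contributes at most
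\[
C\ell(p_ip_j)^{1/(1+r)}\le C\ell\bigl(p_i^{2/(1+r)}+p_j^{2/(1+r)}\bigr).
\]
By \eqref{eq:bad}, their total is at most $CL\ell d^{-2}(2n^{-2\kappa_0})^{(1-r)/(1+r)}T\le CL\ell d$. This proves \eqref{eq:void}.

Now include each null index in $\mathcal J$ independently with probability $1-x$, and average over $\mathcal J$. The two terms in \eqref{eq:void} become $\EE_U[x^{V(t)}]$ and $\prod_{i\in\cI_0}\{1-(1-x)p_i\}$. The product is within $\sum_{i\in\cI_0}p_i^2\le Cn^{-2\kappa_0}$ of $e^{-(1-x)\Lambda_0(t)}$.
\end{proof}

\subsection*{D. Proof of Theorem~\ref{thm:main}}

Take $\kappa=\min\{\kappa_1/9,\kappa_2/3\}$ and $L=n^\kappa$. Then $\PP(\cE_1^c)$, $\PP(\cE_2^c)$ and the error in Lemma~\ref{lem:poisson} are all at most $Cn^{-\kappa}$.

\paragraph{Part (a).} On $\cE_1\cap\cE_2$, Lemmas~\ref{lem:bias} and~\ref{lem:E2} give, for all $h\in\mathcal H$ and all high $t$,
\begin{equation}\label{eq:lowerest}
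\hat\Lambda_h(t)\ge\sum_jw_j\Lambda(t-jh)\ge\Lambda_0(t)-C_1\eta .
\end{equation}
Let $t_1$ be the least $t\ge t_0$ with $\Lambda_0(t)\le\tau+2C_1\eta$. It is $U$-measurable and high. If $t_1>t_0$, then $\Lambda_0(t_1)=\tau+2C_1\eta$, so \eqref{eq:lowerest} gives $\hat c(h_0)\ge t_1$. If $t_1=t_0$, the cutoff is at least $t_1$ by definition. Thus
\begin{equation}\label{eq:dom}
V\le V(t_1)\quad\text{on }\cE_1\cap\cE_2 .
\end{equation}
Lemma~\ref{lem:poisson} with $x=0$ proves (a).

\paragraph{Part (b).} We proceed in four steps.

\smallskip\noindent\emph{Step 1: the oracle cutoff is high.} Since $\Gamma_{ii}\le\sigma^2$, we have $\PP(U_i<-\eps\sigma b/2)\le n^{-\eps^2/4}$. By Markov's inequality, with probability at least $1-Cn^{-\eps^2/4}$ there are at least $n/2$ indices with $\mu_i=0$ and $U_i\ge-\eps\sigma b/2$. In that case $\Lambda_0(t_0)\ge\frac n2\bar\Phi((1-\eps/2)b)$, which tends to infinity. So $\cE_3=\{\Lambda_0(t_0)>T\}$ has probability at least $1-Cn^{-\kappa}$. On $\cE_3$, $c(x)$ is high for every $x\le T$.

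\smallskip\noindent\emph{Step 2: growth of the mean count.} Let $\bar y=\eps\sigma b=2\eps\ell h_0$, and let $0\le y\le\bar y$. Split \eqref{eq:tilt} at $Z_i=(1+\eps)b$. The part above this point is at most $\bar\Phi((1+\eps)b-y/\sigma_i)\le\bar\Phi(b)\le1/n$. Summing over the nulls gives, for every $t$,
\begin{equation}\label{eq:growth}
\Lambda_0(t-y)\le\Lambda_0(t)e^{(1+\eps)y/h_0}+1,\qquad 0\le y\le\bar y .
\end{equation}
In particular, $h=h_0$ satisfies
\begin{equation}\label{eq:goodh}
h\in\mathcal H\quad\text{and}\quad\Lambda_0(c^*-jh)\le(\tau+1)e^{(1+3\eps)j}\quad\text{for }0\le j\le D .
\end{equation}

\smallskip\noindent\emph{Step 3: locating the cutoff.} Work on $\cE_1\cap\cE_2\cap\cE_3$, and let $h$ be any step satisfying \eqref{eq:goodh}. It may depend on the data, since Lemmas~\ref{lem:bias} and~\ref{lem:E2} hold simultaneously in $h$ and $t$. We have $\Lambda_1\le n^\kappa\le\eta^{-1/4}$. For $t\ge c^*$, \eqref{eq:noise} and \eqref{eq:goodh} therefore give
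\[
\sqrt{1+N(t-jh)}\le C\eta^{-1/4}e^{(1/2+3\eps/2)j}.
\]
Using \eqref{eq:noise}, \eqref{eq:w} and Lemma~\ref{lem:bias}, we obtain for $t\ge c^*$,
\begin{align*}
\hat\Lambda_h(t)&\le\sum_jw_j\Lambda_0(t-jh)+\eta^{-1/4}\sum_j|w_j|+2\eta^{-1/2}\sum_j|w_j|\sqrt{1+N(t-jh)}\\
&\le\Lambda_0(t)+C\eta+C\eta^{3/4}+C\eta^{1/4}\sum_{j\ge0}e^{-3\eps j/2}\\
&\le\Lambda_0(t)+\zeta,
\end{align*}
where $\zeta=C_2\eta^{1/4}$ and $C_2>C_1$. Put $c_-=c(\tau+\zeta)$ and $c_+=c(\tau-\zeta)$. We have shown that $\hat\Lambda_h(t)\le\tau$ for $t\ge c_+$, while \eqref{eq:lowerest} gives $\hat\Lambda_h(c_-)>\tau$. Hence
\begin{equation}\label{eq:sandwich}
t_0<c_-\le\hat c(h)\le c_+ .
\end{equation}

\smallskip\noindent\emph{Step 4: comparison with the oracle.} The interval $[c_-,c_+]$ is $U$-measurable and contains $c^*$. On $\cE_1\cap\cE_3$ its length is at most $C\zeta$, by \eqref{eq:slope}. Given $U$, each $X_i$ has density at most $1$. So the conditional mean number of observations in the interval is at most $2\zeta+Cn^\kappa\zeta\le Cn^{-\kappa}$. When the interval contains no observation and \eqref{eq:sandwich} holds, the procedure and the oracle agree. This proves the first assertion of (b). Finally,
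\[
|\EE_U[x^V]-\EE_U[x^{V(c^*)}]|\le\PP_U(V\ne V(c^*)),
\]
so Lemma~\ref{lem:poisson} at $t=c^*$ gives \eqref{eq:pgf}. \qed

\subsection*{E. Proof of Theorem~\ref{thm:scale}}

The rejection set of Test Procedure~\ref{test2} is unchanged by increasing affine transformations of the data, so we may take $\theta=0$ and $a=1$. By Steps 3 and 4, it suffices to show that $\hat h$ satisfies \eqref{eq:goodh} on $\cE_1\cap\cE_2\cap\cE_3$. All $o(1)$ terms below are uniform on this event.

Let $f(y)=\log\Lambda_0(c^*-y)$. By \eqref{eq:tilt} and $\sigma_i\ge\sigma$, each function $p_i(c^*-y)e^{y^2/(2\sigma^2)}$ is log-convex in $y$. Sums of log-convex functions are log-convex, so $f(y)+y^2/(2\sigma^2)$ is convex. Since $\bar y/\sigma^2=\eps/h_0$,
\begin{equation}\label{eq:convex}
f'(y)\le f'(y')+\eps/h_0\qquad\text{for }0\le y\le y'\le\bar y .
\end{equation}
With \eqref{eq:slope} at $c^*$, this gives $f'\ge(\frac12+6\eps)/h_0$ on $[0,\bar y]$. In particular $f(\bar y)\ge\log\tau+\eps\ell$.

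Put $y_1=c^*-X_{[q]}$ and $y_2=y_1+\hat h$. Almost surely there are no ties. Since $\eta^{-1}+n^\kappa=o(q)$, \eqref{eq:noise} gives
\[
f(y_1)=\eps\ell/2+o(1),\qquad f(y_2)-f(y_1)=1+o(1).
\]
As $f$ is increasing, $0<y_1<y_2<\bar y$. By the mean value theorem, $f'(y')=(1+o(1))/\hat h$ for some $y'\in(y_1,y_2)$. The lower bound on $f'$ then gives $\hat h\le2h_0$. Inequality \eqref{eq:growth} with $t=X_{[q]}$ and $y=\hat h$ gives $(1+\eps)\hat h/h_0\ge1-o(1)$. Thus $\hat h\in\mathcal H$.

Next, \eqref{eq:growth} with $t=c^*$ and $y=y_1$ gives $y_1\ge\eps\ell h_0/3\ge D\hat h$. For $0\le y\le y_1$, \eqref{eq:convex} yields
\[
f'(y)\le\frac{1+o(1)}{\hat h}+\frac{2\eps}{\hat h}\le\frac{1+3\eps}{\hat h}.
\]
Integrating over $[0,j\hat h]$ proves \eqref{eq:goodh}. \qed

\subsection*{F. Proofs of Theorem~\ref{thm:power}, Corollary~\ref{cor:power} and Theorem~\ref{thm:k}}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
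Take $T$ large and fixed. On $\cE_1\cap\cE_3$, \eqref{eq:slope} shows that $[c(T),c(1/T)]$ has length at most $4h_0\log T$. By \eqref{eq:sandwich}, this interval contains $\hat c$ with probability tending to one. By Lemma~\ref{lem:poisson}, it contains $M_0$ with limiting probability $e^{-1/T}-e^{-T}$. Letting $T\to\infty$ proves the first claim. The other two follow from $\Var M_0\le1$ and $\PP(M_0\le c_{\max})=1-\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Let $a=\sqrt{1-\rho_0}$. Then $X_i=\theta+a(\mu_i/a+Z_i)$, where $\theta\sim N(0,\rho_0)$ and the $Z_i$ are independent. The oracle cutoff for the vector $(\mu_i/a+Z_i)$ is $\Phi^{-1}(1-1/n)+o(1)$. Theorem~\ref{thm:scale} therefore gives the first limit. The second is immediate from \eqref{eq:DD}.

Put $z=-\Phi^{-1}(\alpha)>0$. We must show that $x/a>x-\sqrt{\rho_0}\,z$ whenever $x>-(1-\sqrt{\rho_0})z$. This is clear for $x\ge0$. For $x<0$, it follows from $|x|(1-a)/a<\sqrt{\rho_0}\,z$, which holds because $1-\sqrt{\rho_0}\le a$ and $1-a\le\sqrt{\rho_0}$.
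\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:k}]
Suppose that a sequence of probability generating functions is within $o(1)$ of $e^{-\lambda_n(1-x)}$ on $[0,1]$, with $\lambda_n\le T$. The continuity theorem, applied along subsequences on which $\lambda_n$ converges, shows that the corresponding probabilities of $\{k,k+1,\dots\}$ are $\PP(\mathrm{Poisson}(\lambda_n)\ge k)+o(1)$. The upper bound now follows from Lemma~\ref{lem:poisson} and \eqref{eq:dom}, since $\Lambda_0(t_1)\le\tau+o(1)$. Exactness follows from \eqref{eq:pgf} and Theorem~\ref{thm:scale}.
\end{proof}

\subsection*{G. Proof of Theorem~\ref{thm:lower}}

We hide a small independent block of nulls among the equicorrelated statistics. The Hellinger calculation is of the kind used for sparse mixtures by \citet{DonohoJin}.

In this part $\sigma^2=1-\rho<1/2$, $\phi_\sigma$ is the $N(0,\sigma^2)$ density, and constants depend only on $\rho$. Put
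\[
u=\sigma\sqrt{2\log n},\qquad K=u^{1/4},\qquad s=e^{K^3u},\qquad v=e^{(u+K)^2/2},\qquad s_n=3s .
\]
Then $s_n=n^{o(1)}$ and $v=n^{\sigma^2+o(1)}=o(\sqrt n)$.

Under $\PP$, let the $\mu_i$ be independent, equal to each of $u$ and $-u$ with probability $s/n$, and zero otherwise. Let $X_i=\mu_i+\Theta+\sigma Z_i$, where $\Theta\sim N(0,\rho)$, the $Z_i$ are standard normal, and all these variables are independent. Under $\QQ$, start from the same model. Then, independently with probability $v/n$, replace each coordinate by a fresh $N(0,1)$ variable and set its mean to zero. Outside an event of probability $o(1)$, both laws are mixtures of models covered by the hypothesis. Hence
\begin{equation}\label{eq:both}
\PP(V\ge1)\to\alpha,\qquad\QQ(V\ge1)\to\alpha .
\end{equation}

\smallskip\noindent\emph{Step 1: the two laws of $X$ are indistinguishable.} Condition on $\Theta=\theta$, with $|\theta|\le K/4$. The observations are i.i.d.\ with density $g$ under $\PP$ and $\tilde g=(1-v/n)g+(v/n)\phi$ under $\QQ$, where
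\[
ng(x)=(n-2s)\phi_\sigma(x-\theta)+s\phi_\sigma(x-\theta-u)+s\phi_\sigma(x-\theta+u).
\]
Bound $(\sqrt{\tilde g}-\sqrt g)^2$ by $|\tilde g-g|$ where $|x|>u+2K$ and $\phi\ge g$, and by $(\tilde g-g)^2/g$ elsewhere. This gives
\[
n\int(\sqrt{\tilde g}-\sqrt g)^2\le\frac{v^2}{n}+2v\bar\Phi(u+2K)+\int_{|x|\le u+2K}\frac{v^2\phi(x)^2}{ng(x)}\,dx .
\]
The first two terms tend to zero. In the integral, $v^2\phi(x)^2\le\exp(u^2-x^2+3Ku)$.

If $|x|\le u-K^2$, then $ng(x)\ge\exp\{(u^2-x^2)/(2\sigma^2)-CKu\}$ and $u^2-x^2\ge K^2u$. Since $2\sigma^2<1$, the integrand is at most
\[
\exp\Bigl\{CKu-\Bigl(\frac1{2\sigma^2}-1\Bigr)K^2u\Bigr\}=o(1/u).
\]
If $u-K^2<|x|\le u+2K$, then $ng(x)\ge s\phi_\sigma(2K^2)\ge se^{-Cu}$. The integrand is then at most $\exp(CK^2u-K^3u)=o(1/u)$.

So the Hellinger distance between the two product laws tends to zero, uniformly over $|\theta|\le K/4$. Since $\PP(|\Theta|>K/4)\to0$, the total variation distance between the laws of $X$ under $\PP$ and $\QQ$ tends to zero.

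\smallskip\noindent\emph{Step 2: a low cutoff must produce an error.} Let $E=\{\hat c<u+K/2\}$. Because $v\bar\Phi(u+K/2)\to\infty$, with $\QQ$-probability tending to one some replaced coordinate exceeds $u+K/2$. By Step 1 and \eqref{eq:both},
\[
\PP(E)=\QQ(E)+o(1)\le\alpha+o(1).
\]
With $\PP$-probability tending to one, no null exceeds $u+K/2$. So $\PP(E,\,V\ge1)\to\alpha$, and therefore
\begin{equation}\label{eq:zero}
\PP(E,\,V=0)\to0 .
\end{equation}

\smallskip\noindent\emph{Step 3: one error entails many.} Let $E'=E\cap\{\hat c\ge u-K,\ |\Theta|\le K/4\}$. Under $\PP$, the number of nulls above $u-K$ tends to infinity in probability. Hence, for fixed $k$,
\[
\PP(1\le V\le k)\le\PP(E',\,V\le k)+o(1).
\]
Let $\mathcal F$ be generated by $X$, $\Theta$ and any auxiliary randomization. Then $E'\in\mathcal F$, and the $\mu_i$ are independent given $\mathcal F$. On $E'$, the conditional odds that a rejected hypothesis $i$ is null are at most
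\[
\frac{n\phi_\sigma(X_i-\Theta)}{s\phi_\sigma(X_i-\Theta-u)}=\frac1s\exp\Bigl\{\frac{u(u-X_i+\Theta)}{\sigma^2}\Bigr\}\le\frac{e^{CKu}}s\le1 .
\]
Thus, on $E'$, $V$ is conditionally a sum of independent Bernoulli variables with success probabilities at most $1/2$. With $\lambda=\EE[V\mid\mathcal F]$, it follows that
\[
\PP(V=0\mid\mathcal F)\ge e^{-2\lambda},\qquad\PP(V\le k\mid\mathcal F)\le2^k\EE[2^{-V}\mid\mathcal F]\le2^ke^{-\lambda/2}.
\]
By Jensen's inequality and \eqref{eq:zero},
\[
\PP(E',\,V\le k)\le2^k\,\PP(E',\,V=0)^{1/4}\to0 .
\]
Consequently $\PP(1\le V\le k_n)\to0$ for some sequence $k_n\to\infty$. This probability is an average over $\mu$, and $\PP(\|\mu\|_0\le s_n)\to1$. So there are deterministic $\mu^{(n)}$, with $\|\mu^{(n)}\|_0\le s_n$, along which the probability of $\{1\le V\le k_n\}$ tends to zero. Their FWER tends to $\alpha$ by hypothesis, and the theorem follows. \qed

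\begin{thebibliography}{99}\small

\bibitem[Azriel and Schwartzman(2015)]{AzrielSchwartzman}
Azriel, D. and Schwartzman, A. (2015). The empirical distribution of a large number of correlated normal variables. \emph{J. Amer. Statist. Assoc.} 110, 1217--1228.

\bibitem[Boucheron et~al.(2013)]{BLM}
Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Cai and Low(2011)]{CaiLow}
Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.

\bibitem[Das and Bhandari(2021)]{DasBhandari}
Das, N. and Bhandari, S. K. (2021). Bound on FWER for correlated normal. \emph{Statist. Probab. Lett.} 168, 108943.

\bibitem[Datta and Dey(2025)]{DattaDey}
Datta, S. and Dey, M. (2025). An asymptotically exact multiple testing procedure under dependence. arXiv:2508.09671.

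\bibitem[Datta and Dey(2026)]{DattaDeyWeak}
Datta, S. and Dey, M. (2026). Some asymptotic results on multiple testing under weak dependence. arXiv:2602.21359.

\bibitem[Dey and Bhandari(2023)]{DeyBhandari}
Dey, M. and Bhandari, S. K. (2023). FWER goes to zero for correlated normal. \emph{Statist. Probab. Lett.} 193, 109700.

\bibitem[Donoho and Jin(2004)]{DonohoJin}
Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32, 962--994.

\bibitem[Efron(2007)]{Efron}
Efron, B. (2007). Correlation and large-scale simultaneous significance testing. \emph{J. Amer. Statist. Assoc.} 102, 93--103.

\bibitem[Fan et~al.(2012)]{FanHanGu}
Fan, J., Han, X. and Gu, W. (2012). Estimating false discovery proportion under arbitrary covariance dependence. \emph{J. Amer. Statist. Assoc.} 107, 1019--1035.

\bibitem[Good and Toulmin(1956)]{GoodToulmin}
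Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. \emph{Biometrika} 43, 45--63.

\bibitem[Hiltunen and Rho(2026)]{HiltunenRho}
Hiltunen, C. and Rho, Y. (2026). Improving the power of Bonferroni adjustments under joint normality and exchangeability. arXiv:2602.20118.

\bibitem[Jin et~al.(2026)]{JinKeWang}
Jin, J., Ke, Z. T. and Wang, J. (2026). Applications of Royen's Gaussian correlation inequality in high-dimensional testing. arXiv:2610.15188.

\bibitem[Jogdeo(1970)]{Jogdeo}
Jogdeo, K. (1970). A simple proof of an inequality for multivariate normal probabilities of rectangles. \emph{Ann. Math. Statist.} 41, 1357--1359.

\bibitem[Leadbetter et~al.(1983)]{LLR}
Leadbetter, M. R., Lindgren, G. and Rootz\'en, H. (1983). \emph{Extremes and Related Properties of Random Sequences and Processes}. Springer.

\bibitem[Meinshausen et~al.(2011)]{MMB}
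Meinshausen, N., Maathuis, M. H. and B\"uhlmann, P. (2011). Asymptotic optimality of the Westfall--Young permutation procedure for multiple testing under dependence. \emph{Ann. Statist.} 39, 3369--3391.

\bibitem[Pickands(1975)]{Pickands}
Pickands, J. (1975). Statistical inference using extreme order statistics. \emph{Ann. Statist.} 3, 119--131.

\bibitem[\v{S}id\'ak(1968)]{Sidak}
\v{S}id\'ak, Z. (1968). On multivariate normal probabilities of rectangles: their dependence on correlations. \emph{Ann. Math. Statist.} 39, 1425--1434.

\bibitem[Westfall and Young(1993)]{WestfallYoung}
Westfall, P. H. and Young, S. S. (1993). \emph{Resampling-Based Multiple Testing}. Wiley.

\end{thebibliography}
\end{document}
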